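\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the Pontryagin maximum principle for fractional
and weakly singular Volterra equations with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gasimov, Asadzade and Mahmudov gave maximum principles for Caputo delay
equations and for weakly singular Volterra delay equations, with an integral
cost and no state constraints. We prove both by one short argument. We cut the
time interval into $N$ pieces, vary the control on each piece separately, and
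add the $N$ optimality inequalities. No variational equation, Lyapunov-type
lemma, fractional integration by parts or Lebesgue point is used. The control
set is a separable metric space, and the data are continuously differentiable
in the state and only measurable in time. The generator is Lipschitz with a
sufficiently integrable coefficient. The state gradient of the running cost is
bounded or, more generally, suitably dominated. Two examples show that a bound
on this gradient at the origin alone is not enough, and that one term of the
original Volterra adjoint equation needs a time shift.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

The Pontryagin maximum principle says that an optimal control maximizes a
Hamiltonian at almost every instant. Its classical proof changes the control
on an interval of length $\varepsilon$, called a needle, and uses the fact that
the state moves by $O(\varepsilon)$. In a system with the memory kernel
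$(t-s)^{\alpha-1}$, $0<\alpha<1$, the state can move by as much as
$\varepsilon^{\alpha}$, even for bounded data. Much of the length of the known
proofs for such systems comes from this loss.

We consider two systems with a delay $h>0$. The first is the Caputo equation
\begin{equation}\label{caputo}
\begin{cases}
{}^{C}D^{\alpha}_{0+}y(t)=f(t,y(t),y(t-h),u(t)), & \text{a.e. } t\in[0,T],\\
y(t)=0, & -h\le t\le 0.
\end{cases}
\end{equation}
The second is the Volterra equation
\begin{equation}\label{volterra}
\begin{cases}
\displaystyle y(t)=\eta(t)+\int_0^t
\frac{f(t,s,y(s),y(s-h),u(s))}{(t-s)^{1-\alpha}}\,ds, & \text{a.e. } t\in[0,T],\\
y(t)=0, & -h\le t\le 0.
\end{cases}
\end{equation}
In both, the state lies in $\R^n$, the control lies in a separable metric space
$U$, and the functional to be minimized is
\begin{equation}\label{cost}
J(u)=\int_0^T g(t,y(t),y(t-h),u(t))\,dt .
\end{equation}

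Gasimov, Asadzade and Mahmudov \cite[Theorems 3.1 and 3.2]{GAM} gave maximum
principles for these problems, following the work of Lin and Yong \cite{LY} on
equations without delay. Their proof uses a Lyapunov-type lemma to spread the
perturbation over a specially chosen set. It then shows, with a delayed
singular Gronwall inequality \cite{AGM}, that difference quotients of the state
converge to the solution of a variational equation. Duality and Lebesgue's
differentiation theorem finish the argument.

Our proof does not differentiate the state. Divide $[0,T]$ into $N$ equal
intervals, and let $y_i$ be the state obtained by changing the optimal control
to a fixed value within the $i$th interval only. If $y^*$ is the optimal state,
then
\begin{equation}\label{idea}
\max_{i}\|y_i-y^*\|_\infty\to0\quad(N\to\infty),
\qquad
\sup_N\Big\|\sum_{i=1}^N|y_i-y^*|\Big\|_\infty<\infty .
\end{equation}
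The second bound is as easy as the first, because the functions $|y_i-y^*|$
satisfy linear inequalities that can be added. Together, the two bounds show
that the \emph{sum} of the $N$ first-order remainders tends to zero. Thus the
size of a single needle response never has to be compared with the width of the
needle. The tools are H\"older's inequality, the contraction principle,
Fubini's theorem and dominated convergence.

We keep the hypotheses of \cite{GAM} on $f$, except for the continuity in $t$
in (3.7) and (3.21) there, which we do not need. Two points in the statements
of \cite{GAM} have to be corrected.
\begin{enumerate}
\item The bound on $g_y$ and $g_{y_h}$ is quantified over all $(t,y,y_h,u)$,
but the derivatives are printed at $y=y_h=0$. With a bound at the origin only,
both theorems are false (Example \ref{ex1}). We therefore read it as a bound at
every point. We prove the theorems under the weaker domination condition (H3)
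of Section 3.
\item In the Volterra adjoint equation \cite[(3.26)]{GAM}, the term $g_{y_h}$
must be advanced by $h$, as it is in the Caputo adjoint equation
\cite[(3.9)]{GAM}. Otherwise the maximum condition can fail
(Example \ref{ex2}).
\end{enumerate}

The earlier approach closest to ours is the increment method, which goes back
to Rozonoer \cite{R}. The identity in Step 1 of our proof is its standard
starting point. For Caputo systems the method was developed by Yusubov and
Mahmudov \cite{YM1,YM2}, and Gasimov and Mahmudov \cite{GM} applied it with a
state delay; see also \cite{YMY} for that problem. The proof in \cite{GM}
assumes compact control sets and Lipschitz derivatives. It expands the
Hamiltonian to second order, places one needle at a Lebesgue point, and
estimates the response separately on and after the needle by a singular
Gronwall inequality. Other maximum principles are due to Bergounioux and
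Bourdin \cite{BB} for Caputo systems and to Moon \cite{M} for singular Volterra
equations. These papers also treat terminal costs, constraints or higher-order
conditions, which we do not consider. The exponential weight in Lemma
\ref{lem:P} is Bielecki's device \cite{B}. Our contribution is the summation
based on \eqref{idea}, which to our knowledge has not been used for these
problems.

\section{Preliminaries}

Fix $T>0$, $h>0$, $\alpha\in(0,1)$ and $p\in(1/\alpha,\infty)$. We write $L^q$
for the Lebesgue space of scalar or vector functions on $(0,T)$, $\|\cdot\|_q$
for its norm, $q'$ for the conjugate exponent, and $L^{q+}=\bigcup_{m>q}L^m$.
Elements of these spaces are extended by zero to negative times. We denote the
indicator of a set $E$ by $1_E$, and put
\[
k(t)=t^{\alpha-1},\qquad \chi=1_{(0,T-h)},
\]
with $\chi=0$ if $h\ge T$. Note that $k\in L^{q'}$ whenever $q>1/\alpha$.

\begin{definition}[\cite{SKM}]
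The left and right fractional integrals of $F\in L^1$ are
\[
I^\alpha_{0+}F(t)=\frac1{\Gamma(\alpha)}\int_0^t k(t-s)F(s)\,ds,\qquad
I^\alpha_{T-}F(s)=\frac1{\Gamma(\alpha)}\int_s^T k(t-s)F(t)\,dt .
\]
The corresponding Caputo derivatives are
\[
{}^{C}D^\alpha_{0+}\phi=\frac{d}{dt}I^{1-\alpha}_{0+}\big(\phi-\phi(0)\big),
\qquad
{}^{C}D^\alpha_{T-}\phi=-\frac{d}{dt}I^{1-\alpha}_{T-}\big(\phi-\phi(T)\big).
\]
\end{definition}

As usual, Caputo problems are understood in integral form. For $F\in L^1$, the
problem ${}^{C}D^\alpha_{0+}\phi=F$, $\phi(0)=0$ means
$\phi=I^\alpha_{0+}F$, and the problem ${}^{C}D^\alpha_{T-}\phi=F$, $\phi(T)=0$
means $\phi=I^\alpha_{T-}F$. The differential equation then holds a.e., because
$I^{1-\alpha}I^\alpha$ is ordinary integration. If $F\in L^q$ with
$q>1/\alpha$, then $\phi$ is a convolution of an $L^q$ function with an
$L^{q'}$ function. In that case it is continuous on $[0,T]$, including the
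endpoint where it vanishes.

Let $0\le L\in L^{\frac{p}{p\alpha-1}+}$. Equivalently, there is $r<\infty$
with
\begin{equation}\label{r}
L\in L^r,\qquad \frac1r+\frac1p<\alpha .
\end{equation}
For $0\le\phi\in L^p$ define
\[
(P\phi)(t)=\int_0^t k(t-s)L(s)\big[\phi(s)+\phi(s-h)\big]\,ds .
\]
The operator $P$ is additive and monotone. For $\lambda>0$ we use the
equivalent norms
\[
\|\phi\|_{p,\lambda}=T^{-1/p}\|e^{-\lambda\cdot}\phi\|_p,\qquad
\|\phi\|_{\infty,\lambda}=\|e^{-\lambda\cdot}\phi\|_\infty
\]
on $L^p$ and $L^\infty$. They satisfy
$\|\phi\|_{p,\lambda}\le\|\phi\|_{\infty,\lambda}$.

\begin{lemma}\label{lem:P}
There are $\lambda,C>0$ such that, for all nonnegative $\phi,d\in L^p$,
\begin{gather}
\|P\phi\|_{p,\lambda}\le\|P\phi\|_{\infty,\lambda}
\le\tfrac12\|\phi\|_{p,\lambda},\label{half}\\
\phi\le P(\phi+d)\ \text{a.e.}\quad\Longrightarrow\quad
\|\phi\|_\infty\le C\|d\|_p .\label{absorb}
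\end{gather}
\end{lemma}

\begin{proof}
Put $1/\kappa=1-1/r-1/p$. Then $k\in L^\kappa$ by \eqref{r}. Since
$e^{-\lambda s}\le e^{-\lambda(s-h)}$, H\"older's inequality with the exponents
$\kappa,r,p$ gives
\[
e^{-\lambda t}(P\phi)(t)\le
2\,\|e^{-\lambda\cdot}k\|_\kappa\,\|L\|_r\,T^{1/p}\|\phi\|_{p,\lambda}.
\]
As $\lambda\to\infty$ we have $\|e^{-\lambda\cdot}k\|_\kappa\to0$, so
\eqref{half} holds for large $\lambda$. If $\phi\le P(\phi+d)$, then $\phi$ is
essentially bounded by \eqref{half}, and
$\|\phi\|_{\infty,\lambda}\le\frac12\|\phi\|_{\infty,\lambda}
+\frac12\|d\|_{p,\lambda}$. This gives \eqref{absorb} with
$C=e^{\lambda T}T^{-1/p}$.
\end{proof}

\section{Main results}

Let $(U,\rho)$ be a separable metric space and fix $u_0\in U$. The set of
controls is
\[
U^p[0,T]=\{u:[0,T]\to U \mid u \text{ is measurable and }
\rho(u(\cdot),u_0)\in L^p\}.
\]
We combine the two state arguments into $z=(y,y_h)\in\R^{2n}$, with the norm
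$|z|=|y|+|y_h|$. Derivatives in $z$ carry the operator norm. To a trajectory
$y(\cdot)$ we associate $z(s)=(y(s),y(s-h))$. We begin with the Volterra
equation, since it contains the Caputo equation.

\subsection{Maximum principle for the weakly singular Volterra delay equation}

Let $\eta\in L^p$ and $\Delta=\{(t,s):0\le s<t\le T\}$. We assume the
following.

\medskip\noindent
\textbf{(H1)} The map $f:\Delta\times\R^{2n}\times U\to\R^n$ is measurable in
$(t,s)$ and differentiable in $z$, and $f,f_z$ are continuous in $(z,u)$. There
are nonnegative $L_0\in L^{\frac1\alpha+}$ and
$L\in L^{\frac{p}{p\alpha-1}+}$ such that, for all values of the arguments,
\[
|f(t,s,0,u_0)|\le L_0(s),\qquad
|f(t,s,z,u)-f(t,s,\bar z,\bar u)|
\le L(s)\big[|z-\bar z|+\rho(u,\bar u)\big].
\]

\noindent
\textbf{(H2)} The map $g:[0,T]\times\R^{2n}\times U\to\R$ is measurable in $t$
and differentiable in $z$, and $g,g_z$ are continuous in $(z,u)$. There is a
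constant $M$ with $|g(t,0,u)|\le M$ for all $(t,u)$.

\medskip
Since $U$ is separable, these maps remain measurable when measurable functions
are substituted for $(z,u)$.

\begin{lemma}\label{lem:state}
Under (H1), equation \eqref{volterra} has a unique solution $y\in L^p$ for each
$u\in U^p[0,T]$, and $y-\eta\in L^\infty$. The states $y,\bar y$ of two
controls $u,\bar u$ satisfy
\begin{equation}\label{diff}
|y-\bar y|\le P\big(|y-\bar y|+\rho(u,\bar u)\big)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(y,u)$ be the right side of \eqref{volterra}. The function
$\Phi(0,u_0)-\eta$ is bounded, by H\"older's inequality applied to $k$ and
$L_0$. For arbitrary $y,\bar y\in L^p$, (H1) gives
\[
|\Phi(y,u)-\Phi(\bar y,\bar u)|\le P\big(|y-\bar y|+\rho(u,\bar u)\big).
\]
By \eqref{half}, $\Phi(\cdot,u)$ therefore maps $L^p$ into $\eta+L^\infty$ and
is a contraction for $\|\cdot\|_{p,\lambda}$. All the assertions follow.
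\end{proof}

\noindent
\textbf{Problem (V).} Minimize \eqref{cost}, subject to \eqref{volterra}, over
the controls $u\in U^p[0,T]$ for which the integrand in \eqref{cost} is
integrable.

\medskip
If $g_z$ is bounded, every control in $U^p[0,T]$ qualifies. Let $(y^*,u^*)$ be
an optimal pair, that is, a minimizer $u^*$ with its state $y^*$. Square
brackets denote evaluation along this pair. For example,
\[
f_y[t,s]=f_y(t,s,z^*(s),u^*(s)),\qquad
g_{y_h}[s]=g_{y_h}(s,z^*(s),u^*(s)).
\]
Our last hypothesis is the following.

\medskip\noindent
\textbf{(H3)} There is $\gamma\in L^{p'}$ such that $|g_z(t,z,u)|\le\gamma(t)$
whenever $|z|\le|z^*(t)|+1$ and $u\in U$.

\begin{remark}
If $g_z$ is bounded, (H3) holds with a constant $\gamma$. It also holds if
$|g_z|\le M(1+|z|)^{p-1}$, because $z^*\in L^p$. If $\eta$ is bounded, as it is
for Caputo equations, then $z^*\in L^\infty$. It is then enough that $g_z$ be
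bounded for bounded $z$, uniformly in $(t,u)$.
\end{remark}

The next result is \cite[Theorem 3.2]{GAM}, corrected as explained in the
introduction.

\begin{theorem}\label{thm:V}
Let $(y^*,u^*)$ be an optimal pair of Problem (V), and assume (H1)--(H3). Then
the adjoint equation
\begin{equation}\label{adj}
\begin{split}
\psi(s)={}&-g_y[s]^\top
+\int_s^T\frac{f_y[t,s]^\top\psi(t)}{(t-s)^{1-\alpha}}\,dt\\
&+\chi(s)\bigg(-g_{y_h}[s+h]^\top
+\int_{s+h}^T\frac{f_{y_h}[t,s+h]^\top\psi(t)}{(t-s-h)^{1-\alpha}}\,dt\bigg),
\quad\text{a.e. } s\in[0,T],
\end{split}
\end{equation}
with $\psi=0$ on $[T,T+h]$, has a unique solution
$\psi\in L^{\frac p{p-1}}(0,T;\R^n)$. The Hamiltonian
\[
H(s,z,u)=\int_s^T\frac{\psi(t)^\top f(t,s,z,u)}{(t-s)^{1-\alpha}}\,dt-g(s,z,u)
\]
satisfies the maximum condition
\begin{equation}\label{max}
H(s,z^*(s),u^*(s))=\max_{v\in U}H(s,z^*(s),v),\quad\text{a.e. } s\in[0,T].
\end{equation}
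\end{theorem}

\begin{proof}
\textbf{Step 1. \textit{The adjoint and the increment of the cost.}}
For $x\in L^p$ put
\[
(Ax)(t)=\int_0^t k(t-s)\big(f_y[t,s]x(s)+f_{y_h}[t,s]x(s-h)\big)\,ds .
\]
Since $|f_z|\le L(s)$, we have $|Ax|\le P|x|$. By \eqref{half}, $I-A$ is
invertible on $L^p$, so $I-A^*$ is invertible on $L^{p'}$. By Fubini's theorem,
the two integral terms in \eqref{adj} add up to $A^*\psi$. The other two terms
belong to $L^{p'}$ by (H3). Hence \eqref{adj} has a unique solution in
$L^{p'}$.

Let $\theta(s)=\int_s^Tk(t-s)|\psi(t)|\,dt$. Changing the order of integration
shows that $\theta\in L^1$ and
$\int_0^TL\theta\,ds\le\|\psi\|_1\|P1\|_\infty<\infty$. The bounds in (H1) do
not depend on $t$. So, by dominated convergence, for a.e.\ $s$ the function
$H(s,\cdot,\cdot)$ is continuous and can be differentiated in $z$ under the
integral sign. Moreover,
\begin{equation}\label{w}
|H_z(s,z,u)|\le w(s)\quad\text{for } |z-z^*(s)|\le1,\ u\in U,
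\qquad\text{where } w=L\theta+\gamma\in L^1 .
\end{equation}
In this notation \eqref{adj} reads $\psi(s)^\top=H_y[s]+\chi(s)H_{y_h}[s+h]$.

Let $u\in U^p[0,T]$ be a control whose state satisfies
$\|z-z^*\|_\infty\le1$. Its running cost is bounded in absolute value by
$M+\gamma\,(|z^*|+1)\in L^1$, so $J(u)\ge J(u^*)$. We compute one integral in
two ways. The adjoint equation, together with $y=y^*$ on $[-h,0]$, gives
\[
\int_0^T\psi^\top(y-y^*)\,ds=\int_0^TH_z[s](z-z^*)\,ds .
\]
The state equation and Fubini's theorem give
\[
\int_0^T\psi^\top(y-y^*)\,dt
=\int_0^T\big(H(s,z,u)-H(s,z^*,u^*)\big)\,ds+J(u)-J(u^*).
\]
Here the double integral converges absolutely, because $\psi\in L^1$ and
$P(|y-y^*|+\rho(u,u^*))\in L^\infty$. Comparing the two expressions, we obtain
\begin{equation}\label{incr}
\int_0^T\big(H(s,z,u)-H(s,z^*,u^*)-H_z[s](z-z^*)\big)\,ds=J(u^*)-J(u)\le0 .
\end{equation}

\medskip
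\textbf{Step 2. \textit{Adding the needles.}}
Fix $v\in U$ and put
\[
D(s)=H(s,z^*(s),v)-H(s,z^*(s),u^*(s)),\qquad E=\{s\in[0,T):D(s)>0\}.
\]
We show that $E$ is a null set. For $N\ge1$ and $1\le i\le N$, let
\[
E_i=E\cap\Big[\tfrac{(i-1)T}{N},\tfrac{iT}{N}\Big),\qquad
u_i(s)=\begin{cases}v,&s\in E_i,\\ u^*(s),&s\notin E_i.\end{cases}
\]
Let $y_i$ be the state of $u_i$, and write $\phi_i=|y_i-y^*|$,
$\zeta_i=z_i-z^*$ and $d=\rho(v,u^*)\in L^p$. Inequality \eqref{diff} and its
sum over $i$ give
\[
\phi_i\le P(\phi_i+1_{E_i}d),\qquad
\sum_i\phi_i\le P\Big(\sum_i\phi_i+d\Big).
\]
Apply \eqref{absorb} to both. For a.e.\ $s$ and all $N$,
\begin{equation}\label{two}
\max_i|\zeta_i(s)|\le\delta_N:=2C\max_i\|1_{E_i}d\|_p,\qquad
\sum_i|\zeta_i(s)|\le B:=2C\|d\|_p .
\end{equation}
The constant $B$ does not depend on $N$. Also $\delta_N\to0$, because $d^p$ is
integrable and each $E_i$ has measure at most $T/N$. From now on take $N$ so
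large that $\delta_N\le1$.

For $u=u_i$, the integrand in \eqref{incr} equals $1_{E_i}D+R_i$, where
\[
R_i(s)=H\big(s,z^*(s)+\zeta_i(s),u_i(s)\big)-H\big(s,z^*(s),u_i(s)\big)
-H_z[s]\zeta_i(s).
\]
By \eqref{w}, $|R_i|\le2w|\zeta_i|$. Adding the $N$ inequalities \eqref{incr}
yields
\begin{equation}\label{sum}
\int_ED(s)\,ds\le\int_0^T\sum_{i=1}^N|R_i(s)|\,ds .
\end{equation}

The integrand on the right is at most $2Bw\in L^1$. We claim that it tends to
zero a.e. Fix $s$ outside the null sets above, and let $\varepsilon>0$. If
$s\notin E_i$, then $u_i(s)=u^*(s)$, so $R_i(s)$ is the first-order Taylor
remainder of $H(s,\cdot,u^*(s))$ at $z^*(s)$ with increment $\zeta_i(s)$. This
function depends on neither $i$ nor $N$, and $|\zeta_i(s)|\le\delta_N$. Hence,
for large $N$, we have $|R_i(s)|\le\varepsilon|\zeta_i(s)|$ for all such $i$.
At most one index has $s\in E_i$. By \eqref{two}, therefore,
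\[
\sum_{i=1}^N|R_i(s)|\le\varepsilon B+2w(s)\delta_N
\]
for large $N$, which proves the claim.

Dominated convergence in \eqref{sum} now gives $\int_ED\,ds\le0$. Since $D>0$
on $E$, the set $E$ is null. Finally, let $v$ run through a countable dense
subset of $U$. Outside the union of the corresponding null sets, the continuity
of $H(s,z^*(s),\cdot)$ gives \eqref{max}.
\end{proof}

\subsection{Maximum principle for the fractional delay differential equation}

Now let $f=f(s,z,u)$ depend on one time variable only. We impose (H1) on the
map $(t,s,z,u)\mapsto f(s,z,u)$.

\medskip\noindent
\textbf{Problem (C).} Minimize \eqref{cost}, subject to \eqref{caputo}, over
the controls $u\in U^p[0,T]$ for which the integrand in \eqref{cost} is
integrable.

\medskip
The next result is \cite[Theorem 3.1]{GAM}, with the bound on $g_z$ replaced by
(H3).

\begin{theorem}\label{thm:C}
Let $(y^*,u^*)$ be an optimal pair of Problem (C), and assume (H1)--(H3). Then
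the adjoint problem
\begin{equation}\label{adjC}
\begin{cases}
{}^{C}D^\alpha_{T-}\psi(t)=f_y[t]^\top\psi(t)-g_y[t]^\top
+\chi(t)\big(f_{y_h}[t+h]^\top\psi(t+h)-g_{y_h}[t+h]^\top\big),\\
\psi(t)=0,\quad T\le t\le T+h,
\end{cases}
\end{equation}
has a solution $\psi\in L^{\frac p{p-1}}(0,T;\R^n)$, in the sense of Section 2,
such that for a.e.\ $t\in[0,T]$
\begin{equation}\label{maxC}
\psi(t)^\top f[t]-g[t]
=\max_{v\in U}\big\{\psi(t)^\top f(t,z^*(t),v)-g(t,z^*(t),v)\big\}.
\end{equation}
If $\gamma$ is bounded, then $\psi$ is continuous on $[0,T+h]$.
\end{theorem}

\begin{proof}
Equation \eqref{caputo} is \eqref{volterra} with $\eta=0$ and generator
$f(s,z,u)/\Gamma(\alpha)$. Let $\xi\in L^{p'}$ be the adjoint function given by
Theorem \ref{thm:V}. Put $\psi=I^\alpha_{T-}\xi$ on $[0,T)$ and $\psi=0$ on
$[T,T+h]$. Then $\psi\in L^{p'}$, since $k\in L^1$. The generator does not
depend on $t$, so it and its derivatives come out of the integrals in $t$. Thus
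$H(s,z,u)=\psi(s)^\top f(s,z,u)-g(s,z,u)$, and \eqref{adj} says that $\xi$
equals the right side of the equation in \eqref{adjC}. This proves
\eqref{adjC} and \eqref{maxC}.

For the last assertion, take $r$ from \eqref{r}; then $r>1/\alpha$ and $r>p'$.
For $x\in L^r$ and $\mu>0$, H\"older's inequality gives
\[
e^{\mu s}\int_s^Tk(t-s)|x(t)|\,dt
\le\|e^{-\mu\cdot}k\|_{r'}\,\|e^{\mu\cdot}x\|_r .
\]
So $A^*$ acts on $L^r$, normed by $\|e^{\mu\cdot}x\|_r$, with norm at most
$2\|L\|_r\|e^{-\mu\cdot}k\|_{r'}/\Gamma(\alpha)$. This is less than $1$ for
large $\mu$. If $\gamma$ is bounded, \eqref{adj} therefore has a solution in
$L^r\subset L^{p'}$, which equals $\xi$ by uniqueness. Hence
$I^\alpha_{T-}\xi$ is continuous on $[0,T]$ and vanishes at $T$.
\end{proof}

\section{Examples}

The two examples justify the corrections made in the introduction. In both,
$n=1$, $\alpha=\frac12$, $p>2$, $T=2$, $h=1$, $U=[0,1]$ and
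\[
y(t)=\int_0^t\frac{u(s)}{\sqrt{t-s}}\,ds .
\]
This is \eqref{volterra} with $\eta=0$ and $f=u$. It is also \eqref{caputo}
with $f=\Gamma(\frac12)u$. All the hypotheses on $f$, here and in \cite{GAM},
are satisfied.

\begin{example}[A bound on $g_z$ at the origin is not enough]\label{ex1}
Let
\[
g(t,y,y_h,u)=\frac{4y^2}{y^2+(2-t)^2}-1_{[0,1]}(t)\,u\qquad(0\le t<2),
\]
and $g=0$ for $t=2$. Then $g$ is bounded, (H2) holds, and $g_z(t,0,u)=0$. So
the hypothesis on $g$ holds exactly as it is printed in \cite{GAM}.

Given a control $u$, put $a=\int_0^1u\,ds\in[0,1]$. For $1\le t\le2$ we have
$y(t)\ge a/2$. On $[2-a/2,2)$ this gives $y(t)\ge2-t$, so the first term of $g$
is at least $2$ there. Hence
\[
J(u)\ge2\cdot\frac a2-a=0=J(0),
\]
and $(y^*,u^*)=(0,0)$ is optimal. Both $f_z$ and $g_z$ vanish along this pair,
so each adjoint equation gives $\psi=0$. The maximum condition would then force
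$u^*=1$ a.e.\ on $[0,1]$, which is false. Thus (H3) cannot be omitted from
either theorem.
\end{example}

\begin{example}[The term $g_{y_h}$ must be advanced]\label{ex2}
Let $g=y_h-u$ in Problem (V). By Fubini's theorem,
\[
J(u)=\int_0^1y\,dt-\int_0^2u\,ds
=\int_0^2\Big(2\sqrt{(1-s)^+}-1\Big)u(s)\,ds ,
\]
so the optimal control is $u^*=1_{(3/4,2]}$. Equation \eqref{adj} gives
$\psi=-1_{(0,1)}$ and
\[
H(s,z,u)=\Big(1-2\sqrt{(1-s)^+}\Big)u-y_h ,
\]
which $u^*$ maximizes, in agreement with Theorem \ref{thm:V}.

If $\chi(s)g_{y_h}[s+h]$ is replaced by $g_{y_h}[s]$, as printed in
\cite[(3.26)]{GAM}, then $\psi=-1$ on $(0,2)$. The coefficient of $u$ in $H$
becomes $1-2\sqrt{2-s}$, and the maximum condition fails on $(3/4,7/4)$.
\end{example}

\end{document}
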